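# A computational barrier to the grouping effect in penalized regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Quadratic terms are added to sparse penalties so that a large group of correlated predictors can enter a model together. We determine how much can be gained in this way when the group is unknown. The response depends on the mean of a nearly equicorrelated group hidden among $p$ Gaussian predictors. Ridge regression on the true group has prediction error of order $1/n$, up to a logarithm. Without knowledge of the group, the minimax error is of order $(\log p/n)^{2/3}$, and a new reweighting algorithm attains it. Our main result is that a polynomial-time estimator with error $O(n^{-1/2-\delta})$, for any $\delta>0$, would refute the planted clique conjecture. This holds even when the covariance matrix is known and has no small eigenvalue. Under that conjecture, no efficient method improves on the exponent of the ordinary Lasso.

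**RÉSUMÉ.** Nous étudions la prédiction à partir d'un groupe inconnu de variables corrélées. La vitesse minimax est $(\log p/n)^{2/3}$. Sous la conjecture de la clique plantée, aucun estimateur calculable en temps polynomial n'améliore l'exposant $1/2$ du Lasso.

**KEYWORDS:** Regression, Grouping effect, Elastic net, LLA and LQA algorithms, Minimax rate, Planted clique.

## 1. Introduction

High dimensional predictors often come in groups. Many genes of one pathway, or many neighbouring peaks of one spectrum, measure nearly the same quantity. Averaging over such a group removes noise that a small subset of it retains. A good regression model may therefore contain more variables than there are observations.

The standard sparse methods were not designed for this situation. The Lasso [25] keeps at most $n$ variables. The SCAD estimator is usually computed by the local quadratic approximation (LQA) of Fan and Li [16] or by the local linear approximation (LLA) of Zou and Li [30], and each LLA step is again a Lasso. Sidi Zakari, Mkhadri and N'Guessan [24] therefore proposed a mixture of the two approximations (MLLQA), whose steps are weighted elastic nets [29]. They aimed at a fast procedure that discards irrelevant variables and uses correlated ones together. Their theory is for fixed $p$, and their evidence for $p>n$ is numerical. The same aim underlies the Mnet [18], supervised principal components [4] and the cluster Lasso [10]. This raises the question of whether any efficient procedure can achieve it in general.

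Correlation is known to help the Lasso on some designs [13]. The known obstructions concern sparse coefficients and badly conditioned designs. Zhang, Wainwright and Jordan proved lower bounds for efficient estimators with sparse output [27] and for local minima of separable penalties [28]. For unrestricted output, hardness has been derived from negatively spiked principal component problems [9, 19] and from lattice problems [17]. These constructions rely on near linear dependences among the predictors. They do not address a large, positively correlated group.

In this paper we answer the question in a model with one hidden group. The worst-case prediction errors are as follows.

| Setting | Error | Attained by |
|---|---|---|
| Group known | $O(\log p/n)$ | ridge regression (Proposition 2.2) |
| Group unknown, unlimited time | $\Theta\big((\log p/n)^{2/3}\big)$ | reweighting (Theorems 4.1 and 4.2) |
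| Group unknown, polynomial time | $n^{-1/2+o(1)}$ | Lasso (Theorem 5.1) |

The last lower bound assumes the standard planted clique conjecture. It covers every penalty, every rule for choosing weights and every nonlinear predictor, provided that the computation takes polynomial time.

Section 2 presents the model and two reference rates. Section 3 introduces the reweighting algorithm and proves its convergence property. Section 4 establishes the minimax rate. Section 5 contains the computational lower bounds, and Section 6 concludes.

## 2. Linear and quadratic penalties on a correlated group

In this section we define the model and record what ridge regression and the Lasso achieve in it.

### 2.1. The hidden group model

We observe $n$ independent copies of $(x,y)$, where

$$x\sim N(0,\Sigma)\ \text{in }\mathbb R^p,\qquad \Sigma_{jj}\le1,\qquad y=x^t\beta+\varepsilon,$$

and $\varepsilon\sim N(0,1)$ is independent of $x$. The design matrix is $X$, with columns $X_j$, and the response vector is $\mathbf y$.

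Fix $\rho\in(0,1)$. A set $S\subset\{1,\dots,p\}$ of size $s$ is a *group* if

$$\frac1{s^2}\sum_{i,j\in S}(\Sigma_{ij}-\rho)^2\le\frac1n. \tag{1}$$

Thus the covariances within $S$ equal $\rho$ up to ordinary sampling error. Any $s\ge n$ standardized variables with common correlation $\rho$ form a group. The correlations involving the other variables are unrestricted.

Let $\mathcal G$ be the class of pairs $(\Sigma,\beta)$ such that

$$x^t\beta=\theta\,\bar x_S,\qquad \bar x_S=\frac1s\sum_{j\in S}x_j,\qquad|\theta|\le1,$$

for some group $S$. An estimator returns a function $\hat f$, not necessarily linear. Its loss is

$$\mathcal R(\hat f)=E_x\big(\hat f(x)-x^t\beta\big)^2,$$

where $x$ is a new observation. We write $\mathcal R(\hat\beta)$ when $\hat f(x)=x^t\hat\beta$.

Throughout, $L=\log p$, we assume $n^3\le p\le\exp(n^{1/5})$, and $n$ is large enough in terms of $\rho$. The positive constants $c,C$ depend at most on $\rho$. We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm.

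Define the mean and the covariance of the columns of the group by

$$m=\frac1s\sum_{j\in S}X_j,\qquad V=\frac1s\sum_{j\in S}(X_j-m)(X_j-m)^t .$$

**Lemma 2.1.** *There is an event $\mathcal A$, determined by $X$ and of probability at least $1-Ce^{-cn}$, on which*

$$\max_j\|X_j\|^2\le4n,\qquad \|m\|^2\ge\rho n/2,\qquad\|V\|_F\le4\sqrt n, \tag{2}$$

$$b^t\Sigma b\le \frac{32}{n}\|Xb\|^2+\frac{CL}{n}\|b\|_1^2\quad\text{for all }b\in\mathbb R^p. \tag{3}$$

**Proof of Lemma 2.1.** The first two bounds follow from chi-square tails, because (1) gives $\operatorname{Var}(\bar x_S)\ge\rho-n^{-1/2}$.

For the third, let $P=I-\mathbf 1\mathbf 1^t/s$ and $B=P\Sigma_{SS}P/s$. Then $\operatorname{tr}B\le1$, and $\|B\|_F\le n^{-1/2}$ by (1). The matrix $V$ has the law of $GBG^t$, where $G$ is an $n\times s$ standard Gaussian matrix. Hence

$$E\|V\|_F^2=n(n+1)\|B\|_F^2+n(\operatorname{tr}B)^2\le3n .$$

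Moreover $\|V\|_F^{1/2}$ is the Schatten 4-norm of $GB^{1/2}$, which is an $n^{-1/4}$-Lipschitz function of $G$. By Gaussian concentration it exceeds $2n^{1/4}$ with probability at most $e^{-n/5}$.

Finally, Theorem 1 of Raskutti, Wainwright and Yu [23] states that, with probability at least $1-Ce^{-cn}$,

$$\frac{\|Xb\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}b\|-9\sqrt{\frac{L\max_j\Sigma_{jj}}n}\,\|b\|_1\quad\text{for all }b.$$

This gives (3). ■

### 2.2. Two reference rates

A step of LLA, LQA or MLLQA minimizes a criterion of the form

$$\|\mathbf y-Xb\|^2+2\sum_jw_j|b_j|+\sum_jv_jb_j^2 .$$

If $S$ were known, we could exclude the other variables and take $w_j=0$ and $v_j=s\sqrt n$ on $S$. Call the result $\hat\beta^{\rm ridge}$. Let $\hat\beta^{\rm lasso}$ minimize $\|\mathbf y-Xb\|$ subject to $\|b\|_1\le1$.

**Proposition 2.2.** *Uniformly over $\mathcal G$:*

*(a) On $\mathcal A$, we have $E\big[n^{-1}\|X(\hat\beta^{\rm ridge}-\beta)\|^2\mid X\big]\le C/n$ and $E\big[\mathcal R(\hat\beta^{\rm ridge})\mid X\big]\le CL/n$.*

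*(b) $E\,\mathcal R(\hat\beta^{\rm lasso})\le C\sqrt{L/n}$.*

**Proof of Proposition 2.2.** (a) Put $K=X_SX_S^t/s=mm^t+V$. The hat matrix is $H=K(K+\sqrt nI)^{-1}$. By eigenvalue interlacing, the variance of the fit satisfies

$$\operatorname{tr}H^2\le1+\|V\|_F^2/n\le17.$$

Let $Q=(V+\sqrt nI)^{-1}$ and $u=m^tQm$. By (2), $u\ge\rho\sqrt n/10$. By the Sherman–Morrison formula, the squared bias is

$$\frac{n\theta^2\|Qm\|^2}{(1+u)^2}\le\frac{\sqrt n}{u}\le\frac{10}\rho .$$

This proves the first claim. The second follows from (3), since

$$E\big[\|\hat\beta^{\rm ridge}\|_1^2\mid X\big]\le s\|\beta\|^2+\operatorname{tr}\big(K(K+\sqrt nI)^{-2}\big)\le5 .$$

(b) Minimality gives $\|X(\hat\beta^{\rm lasso}-\beta)\|^2\le4\|X^t\boldsymbol\varepsilon\|_\infty$, where $\boldsymbol\varepsilon$ is the noise vector. On $\mathcal A$ the right side has conditional mean at most $C\sqrt{nL}$, and we apply (3). Off $\mathcal A$ the loss is at most $4$. ■

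## 3. Mixture of linear and quadratic reweightings

In this section we construct, from $X$ alone, a list of weight vectors that approximates the mean of every group.

The linear step below is a multiplicative weights update [2] with the factor used by Catoni [11]. The quadratic step is the filter of robust mean estimation [14]. Producing a list of candidate means is the task of list-decodable estimation [12], although here the group may be a negligible fraction of the columns. Describing a large set by a few of its elements goes back to Kleitman and Winston [20].

### 3.1. The procedure

The input consists of columns with $\|X_j\|^2\le4n$ and an accuracy $\Delta\in[1,\sqrt n]$. The procedure runs one phase for each radius $r=4n,2n,n,\dots$ that exceeds $\Delta$. Each phase has a center $\mathbf c\in\mathbb R^n$, and the first center is $0$.

In the phase with radius $r$ and center $\mathbf c$, put $R=4\sqrt n+r$ and $z_j=X_j-\mathbf c$. For a probability vector $\pi$, put

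$$\bar z_\pi=\sum_j\pi_jz_j,\qquad M(\pi)=\sum_j\pi_jz_jz_j^t .$$

There are two kinds of step, each followed by normalization of $\pi$.

*Quadratic step.* Multiply each $\pi_j$ by $1-g_j$, where

$$g_j=\frac{z_j^tM(\pi)z_j}{32n\,\|M(\pi)\|_F}.$$

*Linear step with index $i$.* Multiply each $\pi_j$ by $1+f_j+f_j^2/2$, where

$$f_j=\lambda\,z_j^t(z_i-\bar z_\pi),\qquad\lambda=\frac r{100R^2}.$$

A phase is driven by a word $(i_1,\dots,i_k)$ of column indices, of length $0\le k\le400LR^2/r^2$. It starts from the uniform vector and performs the linear steps $i_1,\dots,i_k$ in order. At the start, and after each linear step, it performs quadratic steps until $\|M(\pi)\|_F\le4R$. The word is discarded if more than $16nL$ quadratic steps are needed in total. Otherwise the final $\pi$ gives the next center, $X\pi$.

We try all words in all phases. The list $\mathcal L$ consists of the final vectors $\pi$ of the last phase.

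### 3.2. Convergence property

**Theorem 3.1.** *The size of $\mathcal L$ and the time needed to compute it are at most*

$$\exp\big\{CL^2(n/\Delta^2+\log n)\big\}. \tag{4}$$

*For every probability vector $\nu$ satisfying*

$$\Big\|\sum_j\nu_j(X_j-X\nu)(X_j-X\nu)^t\Big\|_F\le4\sqrt n,$$

*the list contains a vector $\pi$ with $\|X\pi-X\nu\|^2\le\Delta$.*

**Proof of Theorem 3.1.** The total length of the words in one branch is at most

$$400L\sum_r(1+4\sqrt n/r)^2\le CL(n/\Delta^2+\log n).$$

Each branch takes time polynomial in $n$ and $p$. This gives (4).

Initially $\|X\nu-\mathbf c\|^2\le4n$. It therefore suffices to show that, if $\|X\nu-\mathbf c\|^2\le r$ at the start of a phase, then some word ends the phase with $\|X\nu-X\pi\|^2\le r/2$. Under this hypothesis $\|M(\nu)\|_F\le R$.

We follow the divergence $\mathrm{KL}(\nu\|\pi)$, which is nonnegative and starts at most at $L$. Write $E_\nu$ and $E_\pi$ for averages over $j$. Multiplying $\pi$ by positive factors $u_j$ and normalizing decreases the divergence by

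$$E_\nu\log u-\log E_\pi u\ \ge\ E_\nu\log u-E_\pi(u-1). \tag{5}$$

Consider a quadratic step, so that $\|M(\pi)\|_F>4R$. Since $\|z_j\|^2\le16n$, we have $0\le g_j\le1/2$, and hence $\log(1-g_j)\ge-2g_j$. Also

$$E_\pi g=\frac{\|M(\pi)\|_F}{32n}>\frac{4R}{32n},\qquad E_\nu g\le\frac{\|M(\nu)\|_F}{32n}\le\frac R{32n}.$$

By (5), the step decreases the divergence by at least $R/(16n)\ge1/(16n)$.

Now suppose that $\|M(\pi)\|_F\le4R$ and $\|X\nu-X\pi\|^2>r/2$. The identity $(1+f+f^2/2)(1-f+f^2/2)=1+f^4/4$ gives $\log(1+f+f^2/2)\ge f-f^2/2$. By (5), the linear step with index $i$ decreases the divergence by at least

$$(E_\nu-E_\pi)f-\tfrac12(E_\nu+E_\pi)f^2. \tag{6}$$

Average (6) over $i\sim\nu$. The first term averages to $\lambda\|X\nu-X\pi\|^2$. For the second, note that

$$\sum_i\nu_i(z_i-\bar z_\pi)(z_i-\bar z_\pi)^t\preceq2M(\nu)+2M(\pi).$$

Thus $(E_\nu+E_\pi)f^2$ averages to at most $2\lambda^2\|M(\nu)+M(\pi)\|_F^2\le50\lambda^2R^2$. Some index $i$ therefore decreases the divergence by at least

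$$\frac{\lambda r}2-25\lambda^2R^2=\frac{r^2}{400R^2}.$$

Build the word by appending such an index for as long as $\|X\nu-X\pi\|^2>r/2$. The total decrease cannot exceed $L$. Hence the construction stops after at most $400LR^2/r^2$ linear steps and at most $16nL$ quadratic steps. ■

## 4. Statistical study of the reweighting estimator

In this section we turn the list into an estimator and show that its best rate is minimax.

### 4.1. Upper bound

Given $\eta$, compute $\mathcal L$ with $\Delta=n\eta$. Let $\hat\beta_\eta$ minimize $\|\mathbf y-Xb\|$ over the vectors $b=\theta'\pi$ with $|\theta'|\le1$ and $\pi\in\mathcal L$. If some column has squared norm above $4n$, or if $\mathcal L$ is empty, set $\hat\beta_\eta=0$. This estimator does not use $\Sigma$, $\rho$ or $s$.

**Theorem 4.1.** *If $(L/n)^{2/3}\le\eta\le(n\log n)^{-1/2}$, then*

$$\sup_{\mathcal G}E\,\mathcal R(\hat\beta_\eta)\le C\eta,$$

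*and $\hat\beta_\eta$ can be computed in time $\exp\{CL^2/(n\eta^2)\}$.*

**Proof of Theorem 4.1.** The upper restriction on $\eta$ gives $\log n\le1/(n\eta^2)$, so the time bound follows from (4). Together with the lower restriction, it also gives

$$\log|\mathcal L|\le CL^2/(n\eta^2)\le Cn\eta .$$

Condition on $X$ in the event $\mathcal A$. By Theorem 3.1, some $\pi_0\in\mathcal L$ satisfies $\|X\pi_0-m\|^2\le n\eta$. Put $\mu=X\beta$, $\mu_0=\theta X\pi_0$ and $\hat\mu=X\hat\beta_\eta$.

Let $\chi$ be the largest norm of the projection of $\boldsymbol\varepsilon$ on $\operatorname{span}(X\pi_0,X\pi)$, over $\pi\in\mathcal L$. A union bound gives $P(\chi^2>t)\le|\mathcal L|e^{-t/2}$, so $E\chi^2\le2\log|\mathcal L|+2$. By minimality,

$$\|\hat\mu-\mu\|^2\le\|\mu_0-\mu\|^2+2\boldsymbol\varepsilon^t(\hat\mu-\mu_0)\le n\eta+2\chi\big(\|\hat\mu-\mu\|+\sqrt{n\eta}\big).$$

Hence $\|\hat\mu-\mu\|^2\le4n\eta+6\chi^2$. Now apply (3), using $\|\hat\beta_\eta-\beta\|_1\le2$ and $L/n\le\eta$. Off $\mathcal A$ the loss is at most $4$. ■

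### 4.2. Lower bound

**Theorem 4.2.** *Every estimator, even one that is given $\Sigma$, satisfies*

$$\sup_{\mathcal G}E\,\mathcal R(\hat f)\ge c\,(L/n)^{2/3}.$$

**Proof of Theorem 4.2.** Choose a prime $q\in[L/4,L/2]$. Put

$$k=\lfloor(n/q^4)^{1/3}\rfloor\ge1,\qquad N=kq^2,\qquad\tau=\frac1{4\sqrt n},\qquad h=\frac{\tau N}{\sqrt q}.$$

Then $\frac12(nq^2)^{1/3}\le N\le(nq^2)^{1/3}\le\sqrt n$, and $h\to0$.

Identify the coordinates of $\mathbb R^N$ with the points of $k$ disjoint affine planes over $\mathbb F_q$. A *pattern* is a vector with entries $\pm q^{-1/2}$ on one line of one plane and zeros elsewhere. For each pattern $a$, create $n$ predictors of the form

$$\sqrt\rho\,Z+h\,a^tg+\sqrt{1-\rho-h^2}\;e .$$

Here $Z\sim N(0,1)$ and $g\sim N(0,I_N)$ are shared, each predictor has its own $e\sim N(0,1)$, and all these variables are independent. This creates at most $2nN2^q\le p$ predictors. Let the remaining ones be independent standard normals.

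For $\omega\in\{\pm1\}^N$, let $S_\omega$ consist of the predictors whose pattern has the signs of $\omega$. Its size is $s=nk(q^2+q)$.

In an affine plane each point lies on $q+1$ lines, and each pair of points lies on exactly one. So the average of $aa^t$ over $S_\omega$ is block diagonal, with blocks

$$\frac{qI+\omega_l\omega_l^t}{kq^2(q+1)},\qquad l=1,\dots,k,$$

where $\omega_l$ is the restriction of $\omega$ to plane $l$. Its squared Frobenius norm is $2/(kq(q+1))\le2/N$, and this equals the average of $(a^ta')^2$ over pairs in $S_\omega$. The square root of the left side of (1) is therefore at most

$$h^2\sqrt{2/N}+s^{-1/2}\le\frac{\sqrt2}{16\sqrt n}+\frac1{2\sqrt n}.$$

Thus $S_\omega$ is a group.

Take $\theta=1$. The coefficient of $g_i$ in $\bar x_{S_\omega}$ is $h\omega_i/(kq^{3/2})=\tau\omega_i$. Define $\hat b_i=E_{x,g}[\hat f(x)g_i]$. This is a statistic, because the law of $(x,g)$ does not depend on $\omega$. By Bessel's inequality,

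$$\mathcal R(\hat f)\ge\sum_i(\hat b_i-\tau\omega_i)^2 .$$

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the sample is

$$\frac n2E(\bar x_{S_\omega}-\bar x_{S_{\omega'}})^2\le2n\tau^2+\frac ns\le\frac12 .$$

Their total variation distance is then at most $1/2$. Under a uniform prior on $\omega$, the sign of each $\hat b_i$ is wrong with probability at least $1/4$. The Bayes risk is therefore at least $N\tau^2/4=N/(64n)$. ■

**REMARK.** — In this construction, indices of about $L$ bits describe blocks of about $L^2$ bits. The same square law appears for the equality problem in simultaneous message complexity [3].

## 5. Computational study

In this section we show that the gain of Theorem 4.1 over the Lasso cannot be obtained efficiently, unless planted cliques can be found efficiently.

We use the real-arithmetic model, with exact sampling from explicit univariate densities. A polynomial-time estimator may be randomized, and it returns a predictor that can be evaluated in polynomial time.

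### 5.1. Polynomial time

A *planted clique instance* is a random graph on $2n$ vertices with edge probability $1/2$, to which a clique on a uniformly random set of $k$ vertices has been added. The clique can be found in polynomial time when $k$ is of order $\sqrt n$ [1].

The *planted clique conjecture* concerns $k=\lceil n^{1/2-\delta}\rceil$ with fixed $\delta\in(0,1/2)$. It asserts that no randomized polynomial-time algorithm finds a $k$-clique with probability at least $1/2$ for all large $n$.

The lower bound holds on a small and regular part of $\mathcal G$. Let $\mathcal G_0\subset\mathcal G$ consist of the models with $\theta=1$ and $s=2n$ such that

- $\Sigma$ has unit diagonal and smallest eigenvalue at least $(1-\rho)/2$;
- $\Sigma_{SS}$ is within $1/\log n$, in operator norm, of an equicorrelation matrix.

**Theorem 5.1.** *Let $p=n^3$. Suppose that a polynomial-time estimator, given $\Sigma$ and the sample, satisfies $\sup_{\mathcal G_0}E\,\mathcal R(\hat f)\le\eta_n$. Then a polynomial-time algorithm finds a planted $k$-clique with probability at least $1/2$, for all large $n$, whenever*

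$$\max\{n^{2/5},\,10^5\,n\eta_n\log^2n\}\le k\le\sqrt n .$$

*Consequently, under the planted clique conjecture, $\eta_n=O(n^{-1/2-\delta})$ is impossible for every $\delta>0$.*

Reductions from planted clique entered high dimensional statistics with Berthet and Rigollet [5]. Regression has been used to solve sparse principal component problems in [8, 9, 19]. The difficulty here is that the group must contain at least $n$ variables, whereas the clique has at most $\sqrt n$ vertices. Such unbalanced problems are usually treated under a separate bipartite conjecture [7]. We instead index the predictors by triples of vertices and multiply the corresponding adjacency columns. Products of this kind were used for algorithmic purposes in [6]. The conversion of bits into Gaussian variables in Step 3 follows Ma and Wu [22].

**Proof of Theorem 5.1.** Split the vertices into fixed halves $U$ and $W$. Let $T\subset U$ and $T'\subset W$ be the two parts of the clique. With probability $1-o(1)$ both have at least $k/3$ elements, and we condition on such a pair.

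For $i\in U$ and $w\in W$, put $A_{iw}=1$ if the two vertices are adjacent and $A_{iw}=-1$ otherwise. These entries equal $1$ on $T\times T'$ and are independent uniform signs elsewhere.

The algorithm runs the construction below for each $w_0\in W$ and returns any $k$-clique that it finds. We analyse one fixed $w_0\in T'$. Put $\alpha=1/\log n$.

*Step 1: the covariance matrix.* For each three-element set $J\subset W\setminus\{w_0\}$, define the unit vector $a_J\in\mathbb R^U$ by

$$a_J(i)=n^{-1/2}\prod_{w\in J}A_{iw}.$$

Define the predictor

$$x_J=\sqrt\rho\,Z+\alpha\,a_J^tg+\sqrt{1-\rho-\alpha^2}\;e_J, \tag{7}$$

where $Z$, the coordinates of $g\in\mathbb R^U$ and the $e_J$ are independent standard normals. Add independent standard normal predictors to reach $p=n^3$.

The covariance matrix $\Sigma$ is computable from the graph. It has unit diagonal and satisfies $\Sigma\succeq(1-\rho-\alpha^2)I$.

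*Step 2: the clique defines a group.* Since $k\ge n^{2/5}$, the set $T'\setminus\{w_0\}$ contains at least $2n$ triples. Fix a family $S$ of exactly $s=2n$ of them. The algorithm does not know $S$.

For $i\in U$, let $u_i=(\sqrt n\,a_J(i))_{J\in S}$. If $i\in T$, then $u_i=\mathbf 1$. The other vectors $u_i$ are independent. They satisfy $\|u_i\|^2=s$ and $Eu_iu_i^t=I$, because products over distinct triples are orthogonal.

It follows that, for distinct $J,J'\in S$,

$$E(\Sigma_{JJ'}-\rho)^2=\alpha^4\,\frac{|T|^2+n-|T|}{n^2}\le\frac{2\alpha^4}n .$$

The diagonal contributes at most $1/(2n)$ to the left side of (1). By Markov's inequality, (1) holds with probability $1-o(1)$.

Next put $\rho'=\rho+\alpha^2|T|/n$ and $\Gamma=n^{-1}\sum_{i\notin T}u_iu_i^t$. Then

$$\Sigma_{SS}=\rho'\mathbf 1\mathbf 1^t+(1-\rho')I+\alpha^2(\Gamma-E\Gamma),\qquad E\Gamma=(1-|T|/n)I .$$

We use the matrix Chernoff inequality [26]. It concerns a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $b$, whose expectation has norm $\mu$. For $t\ge e$, the norm of the sum exceeds $t\mu$ with probability at most $s(e/t)^{t\mu/b}$.

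Here $b=2$ and $1/2\le\mu\le1$. Taking $t=\log n$ gives $\|\Gamma\|\le\log n$ with probability $1-o(1)$, and in that case $\alpha^2\|\Gamma-E\Gamma\|\le1/\log n$. Hence the model with regression function $\bar x_S$ belongs to $\mathcal G_0$ with probability $1-o(1)$.

Finally, let $\bar a=s^{-1}\sum_{J\in S}a_J$. The same orthogonality gives

$$E\big\|\bar a-n^{-1/2}\mathbf 1_T\big\|^2\le1/s. \tag{8}$$

*Step 3: a Gaussian observation of $\mathbf 1_T$.* Let $\phi$ be the standard normal density. Let $\psi$ be the density of $N(3\alpha,1)$ conditioned on being at most $(\log n)/8$. The conditioning removes probability $o(1/n)$. On the remaining half-line, the likelihood ratio of $N(3\alpha,1)$ to $N(0,1)$ is at most $e^{3/8}<3/2$. So $\psi\le2\phi$, and $2\phi-\psi$ is a density.

Independently for each $i\in U$, draw $\xi_i$ from $\psi$ if $A_{iw_0}=1$, and from $2\phi-\psi$ otherwise. For $i\notin T$ the resulting density is exactly $\phi$. The law of $\xi$ is therefore within $o(1)$, in total variation, of $N(3\alpha\mathbf 1_T,I)$. Also $\xi$ is independent of the adjacency columns used in Step 1.

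*Step 4: simulation of the sample.* Draw $n$ independent copies of the variables in (7). This produces the design $X$, vectors $\mathbf Z,\mathbf e_J\in\mathbb R^n$, and an $n\times n$ matrix $G$ whose rows are the copies of $g$. Stop if $\|G\|>3\sqrt n$, which has probability at most $e^{-n/2}$. Otherwise set

$$\mathbf y'=\sqrt\rho\,\mathbf Z+\frac{G\xi}{3\sqrt n}+\zeta,\qquad\zeta\sim N\Big(0,\,I-\frac{GG^t}{9n}\Big).$$

At a cost of $o(1)$ in total variation, we may replace the law of $\xi$ by $N(3\alpha\mathbf 1_T,I)$. Then, given $(a_J)$, $\mathbf Z$, $G$ and $(\mathbf e_J)$,

$$\mathbf y'\sim N\big(\sqrt\rho\,\mathbf Z+\alpha n^{-1/2}G\mathbf 1_T,\ I\big).$$

A true response vector for the group $S$ also has covariance $I$. Its mean differs from this one by

$$d=\alpha G\big(\bar a-n^{-1/2}\mathbf 1_T\big)+\frac{\sqrt{1-\rho-\alpha^2}}s\sum_{J\in S}\mathbf e_J .$$

By (8), $E\|d\|^2\le n/s=1/2$. Two Gaussian laws with identity covariance and mean difference $d$ are at total variation distance at most $\|d\|/\sqrt{2\pi}$. The simulated and true joint laws of the vectors $a_J$, the design and the response are therefore within

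$$\frac1{2\sqrt\pi}+o(1)<0.29 .$$

Run the estimator on $(\Sigma,X,\mathbf y')$. Under the true law, Step 2 and Markov's inequality show that the event

$$E_x\big(\hat f(x)-\bar x_S\big)^2\le10\eta_n \tag{9}$$

has probability at least $0.9-o(1)$. In the simulation it therefore has probability at least $0.6$.

*Step 5: recovery of the clique.* For a new draw from (7), define

$$b_i=\sqrt{\pi/2}\;E\big[\hat f(x)\operatorname{sign}(g_i)\big],\qquad i\in U.$$

With $\bar x_S$ in place of $\hat f$, this vector would equal $\alpha\bar a$. The variables $\operatorname{sign}(g_i)$ are orthonormal. So on (9), Bessel's inequality gives $\|b-\alpha\bar a\|^2\le16\eta_n$.

Estimate $b$ by an average $\hat b$ over $n^3$ new draws. On (9) the second moment of $\hat f(x)$ is bounded, so $\|\hat b-b\|^2\le1/n$ with probability $1-o(1)$. By (8), we also have $\alpha^2\|\bar a-n^{-1/2}\mathbf 1_T\|^2\le1/n$ with probability $1-o(1)$. On these events,

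$$\big\|\hat b-\alpha n^{-1/2}\mathbf 1_T\big\|^2\le48\eta_n+6/n .$$

The set $\hat T=\{i:\hat b_i>\alpha/(2\sqrt n)\}$ then satisfies

$$|\hat T\,\triangle\,T|\le(192\,n\eta_n+24)\log^2n\le|T|/100 .$$

By Hoeffding's inequality and a union bound, two further properties hold with probability $1-o(1)$:

- every vertex of $W\setminus T'$ has at most $0.6|T|$ neighbours in $T$;
- no vertex of $U\setminus T$ is adjacent to all of $T'$.

Then $T'$ is exactly the set of vertices of $W$ adjacent to at least $80\%$ of $\hat T$, and $T$ is the set of their common neighbours in $U$. The clique is thus recovered with probability at least $0.6-o(1)$, and every step takes polynomial time.

For the last assertion of the theorem, take $k=\lceil n^{1/2-\delta'}\rceil$ with $\delta'=\min(\delta/2,1/20)$. ■

**REMARK.** — The estimator is given $\Sigma$, so unlabeled data cannot remove the barrier. The smallest eigenvalue of $\Sigma$ is bounded below, so a restricted eigenvalue assumption on $\Sigma$ cannot remove it either. The theorem applies in particular to any polynomial number of LLA, LQA or MLLQA steps, with any polynomial-time initialization and tuning.

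### 5.2. Subexponential time

Theorem 4.1 reaches error $\eta$ in time $\exp\{CL^2/(n\eta^2)\}$. Planted cliques can be found in quasi-polynomial time, so Theorem 5.1 cannot show that this dependence is optimal. We give evidence for it by the low-degree method, following the analysis of sparse principal components in [15].

Consider a $2n\times(p+1)$ matrix with columns $\xi_0,\dots,\xi_p$. Under $\mathbb Q$, its entries are independent standard normals. Under $\mathbb P$, we draw a uniform set $S\subset\{1,\dots,p\}$ of size $s=\lceil n\log n\rceil$ and a vector $u\sim N(0,\eta I_{2n})$. We then add $u$ to $\xi_0$ and to each $\xi_j$ with $j\in S$.

**Theorem 5.2.** *Suppose that $L/n\le\eta=o(n^{-1/2})$.*

*(a) An estimator that does not use $\Sigma$ and has risk $o(\eta)$ on $\mathcal G$ yields a test of $\mathbb Q$ against $\mathbb P$ with vanishing errors. The test needs one fit, $n$ evaluations of the predictor and polynomial extra time.*

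*(b) If $D=o\big(L^2/(n\eta^2)\big)$, then uniformly over polynomials $F$ of degree at most $D$,*

$$|E_{\mathbb P}F-E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

**Proof of Theorem 5.2.** (a) Put $\kappa^2=(1-\rho)/2$. With new independent standard normal vectors $\mathbf Z$ and $\zeta$, form

$$X_j=\sqrt\rho\,\mathbf Z+\kappa\xi_j,\qquad\mathbf y'=\sqrt\rho\,\mathbf Z+\kappa\xi_0+\sqrt{1-\kappa^2}\,\zeta .$$

Fit $\hat f$ on the first $n$ rows.

Under $\mathbb P$, given $S$, the rows are independent and Gaussian, and $S$ is an exactly equicorrelated group. On the first $n$ rows, the conditional means of $\mathbf y'$ and of a true response differ by a vector with expected squared norm at most $n/s\to0$. As in Step 4 above, it follows that $\mathcal R(\hat f)=o_P(\eta)$.

From now on restrict all vectors to the last $n$ rows. Let $v$ be the vector of predictions minus $\sqrt\rho\,\mathbf Z$. Consider the statistic $v^t\xi_0/\|v\|$, taken to be zero if $v=0$.

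Under $\mathbb Q$ it is standard normal or zero, because $\xi_0$ is independent of $v$. Under $\mathbb P$ we have $\|v-\kappa u\|^2=o_P(n\eta)$ and $\|u\|^2=n\eta(1+o_P(1))$, and $\xi_0-u$ is independent of $v$. The statistic is then $\sqrt{n\eta}\,(1+o_P(1))$. Since $n\eta\to\infty$, rejecting $\mathbb Q$ above $\sqrt{n\eta}/2$ gives the required test.

(b) Let $\Theta$ be the matrix added under $\mathbb P$, and let $\Theta'$ be an independent copy. By Theorem 2.6 of [21], the supremum of $(E_{\mathbb P}F-E_{\mathbb Q}F)^2/\operatorname{Var}_{\mathbb Q}F$ over polynomials of degree at most $D$ equals

$$\sum_{d=1}^DE\langle\Theta,\Theta'\rangle^d/d!\,. \tag{10}$$

Here $\langle\Theta,\Theta'\rangle=(1+H)\,u^tu'$, where $H=|S\cap S'|$. The odd moments vanish. Since $D=o(n)$, the even moments that occur satisfy

$$\frac{E(u^tu')^{2d}}{(2d)!}=\frac{\eta^{2d}}{2^dd!}\prod_{i<d}(2n+2i)\le\frac{(2n\eta^2)^d}{d!}.$$

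Put $t=\log(p/s^2)\ge L/4$. Comparison with a binomial variable gives $Ee^{tH}\le\exp(s^2e^t/p)=e$. Therefore

$$E(1+H)^{2d}\le1+4^dEH^{2d}\le1+e\,4^d\Big(\frac{2d}{et}\Big)^{2d}.$$

Using $d!\ge(d/e)^d$ and $d\le D/2$, we bound (10) by

$$e^{2n\eta^2}-1+e\sum_{d\ge1}\Big(\frac{6n\eta^2D}{t^2}\Big)^d=o(1).\qquad■$$

The degree threshold $L^2/(n\eta^2)$ matches the logarithm of the running time in Theorem 4.1. Part (b) is a statement about polynomials, and it is not a lower bound for all algorithms.

## 6. Conclusion

A quadratic penalty on the correct group gives an almost parametric prediction rate. When the group is unknown, part of this gain survives, and the minimax rate is $(\log p/n)^{2/3}$. Under the planted clique conjecture, none of the gain in the exponent survives in polynomial time, and the Lasso is already optimal in the worst case. A guarantee that MLLQA or a related method improves on the Lasso by a power of $n$ thus requires assumptions beyond those defining $\mathcal G_0$, for example a separation between the group and the other predictors.

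Two questions remain open. Theorem 4.2 uses the tolerance in (1), so it does not determine the minimax rate for exactly equicorrelated groups. Also, the optimality of the intermediate running times rests only on the evidence of Theorem 5.2.
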